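# A One-List Proof of the Generalization Bounds for Moderately Distributional Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Moderately distributional exploration (MODE), due to Dai et al. (2023), trains a classifier against worst-case changes in the non-semantic part of each example. Its theory consists of an excess risk bound and a resulting bound on the risk in an unseen domain. The published proof treats each part of the objective separately, and it imports Dudley's entropy inequality, McDiarmid's inequality and a Wasserstein duality theorem. We give a short proof that cites none of these results. We arrange a dense set of models in one greedy list and compare the $j$-th model with a single earlier one, allowing failure probability $e^{-t}/j^2$. The only probabilistic tools are a union bound and Hoeffding's inequality, whose proof is included. Both bounds follow with explicit constants, and with confidence $1-e^{-t}$ in place of $1-4e^{-t}$.

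## 1 Introduction

A classifier trained on a few domains is often deployed on a new one. Domain generalization asks for guarantees in this situation, where no target data are available during training. MODE (Dai et al., 2023) minimizes a mixture of the training risks and a worst-case risk, in which the style of an example may change while its semantics stay fixed.

Dai et al. support this method with two theorems. Their Theorem 1 bounds the excess risk of the empirical minimizer by an entropy integral, and their Theorem 2 transfers that bound to the target domain. Almost all of the work lies in Theorem 1, which is assembled from four concentration lemmas. These lemmas bound expected suprema by quoting Dudley's inequality and obtain high-probability statements by quoting McDiarmid's inequality. A complete version of that proof therefore contains both a chaining argument and a martingale argument.

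We show that one elementary argument is enough. The key observation is that *the position of a model in a greedy list can do two jobs*. The position $j$ supplies a summable failure probability, proportional to $j^{-2}$. It is also at most a covering number, so the price $\log j$ of that failure probability is already part of the entropy integral.

The argument is a form of chaining, and Section 2 credits its classical ingredients. Our contribution is their arrangement into a proof that fits on one page and reaches the exact deviation term of Dai et al.

## 2 Related Work

### 2.1 Generalization under Distribution Shift

Sinha et al. (2018) analyze robust training through supremum-norm covering numbers. They use the fact that passing to a worst-case loss does not increase distances in that norm, and so do we. Dai et al. (2023) develop this approach for MODE, and Wang et al. (2023) prove a bound of the same type for out-of-distribution detection.

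Ben-David et al. (2010) apply Hoeffding's inequality to a multi-source risk viewed as one weighted sum, a device we borrow. Chen et al. (2022) combine such weighted sums with entropy bounds. Redko et al. (2017) and Shen et al. (2018) bound changes of risk by Wasserstein distances. Our transfer step is the same standard coupling estimate that Dai et al. use.

### 2.2 Chaining

Chaining goes back to Kolmogorov, and the entropy integral to Dudley (1967). Nested maximal packings, with each point linked to one point of the previous level, appear in van der Vaart and Wellner (1996, Section 2.2). Chaining bounds stated directly in probability are given by Dirksen (2015), van Handel (2016, Chapter 5) and Vershynin (2018, Chapter 8).

The closest argument we know is that of Panchenko (2007, Theorem 14.1), who chains along nested greedy packings to obtain an explicit tail bound for Rademacher sums. Appendix B.1 compares these arguments with ours.

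Weighted union bounds over an enumerated class are the usual Occam device (Shalev-Shwartz and Ben-David, 2014, Chapter 7), and Audibert and Bousquet (2007) combine them with chaining. Talagrand (2005) also enumerates chaining increments in a single sequence, in his convex-hull description of bounded Gaussian processes.

## 3 Learning Setups

We work in the setting of Dai et al. There are $N$ training domains, indexed by $l$, and one target domain, indexed by $\mathrm t$. Features lie in $\mathcal X$ and labels in $\mathcal Y$.

**Causal Assumption.** A mechanism $\mathbf G:\mathcal S\times\mathcal C\to\mathcal X$ produces the features
$$X_l=\mathbf G(S_l,C),\qquad X_{\mathrm t}=\mathbf G(S_{\mathrm t},C)$$
from a non-semantic factor and a semantic factor $C$. The pair $(C,Y)$ has the same law in all domains. Each domain follows the causal graph $S\to X\leftarrow C\to Y$ (Dai et al., Figure 1), so its non-semantic factor is independent of $(C,Y)$.

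Only Theorem 2 uses this independence. For the target domain, Dai et al. leave it implicit in the graph. Appendix B.2 shows that their Theorem 2 would be false without it.

**Training Data.** Domain $l$ provides $n_l$ examples $(\mathbf x_l^i,y_l^i)$ with semantic factors $\mathbf c_l^i$. All $n=\sum_l n_l$ examples are drawn independently.

**Uncertainty Set and Non-semantic Space.** Let $\Omega$ be a fixed family of $\mathcal S$-valued random variables $S_{\boldsymbol\alpha}$, and write $D_S$ for the law of $S$. Put
$$\mathcal S_\Omega=\bigcup_{S_{\boldsymbol\alpha}\in\Omega}\operatorname{supp}D_{S_{\boldsymbol\alpha}}.$$
As usual, a law gives full mass to its support.

**Model and Risks.** For a model $\mathbf f_w$ with $w\in\mathcal W$, abbreviate the loss as $\ell_w(\mathbf x,y)=\ell(\mathbf f_w;\mathbf x,y)$. The worst-case loss is
$$\ell_w^{\Omega}(\mathbf c,y)=\sup_{\mathbf s\in\mathcal S_\Omega}\ell_w(\mathbf G(\mathbf s,\mathbf c),y).$$
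The risks are
$$R_l(w)=\mathbb E\,\ell_w(X_l,Y),\qquad R_{\mathrm t}(w)=\mathbb E\,\ell_w(X_{\mathrm t},Y),\qquad R_{\mathcal S_\Omega}(w)=\mathbb E\,\ell^\Omega_w(C,Y).$$
Fix $\beta\in[0,1]$ and a probability vector $\boldsymbol\lambda$. The MODE objective and its empirical version are
$$R(w)=(1-\beta)\sum_{l=1}^N\lambda_lR_l(w)+\beta R_{\mathcal S_\Omega}(w),$$
$$\widehat R(w)=\sum_{l=1}^N\sum_{i=1}^{n_l}\left[\frac{(1-\beta)\lambda_l}{n_l}\,\ell_w(\mathbf x_l^i,y_l^i)+\frac\beta n\,\ell_w^\Omega(\mathbf c_l^i,y_l^i)\right].\tag{1}$$
Dai et al. denote them by $R^\beta_{\boldsymbol\lambda}$ and $\widehat R^\beta_{\boldsymbol\lambda}$. Note that $\mathbb E\widehat R(w)=R(w)$. As in their paper, the risks are taken to be well defined, $w^*$ minimizes $R$, and $\widehat w$ minimizes $\widehat R$.

## 4 Proof Strategy

### 4.1 Motivation

Eq. (1) groups the objective by example, which makes it a single sum of independent terms. An example from domain $l$ has total weight
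$$a_l=\frac{(1-\beta)\lambda_l}{n_l}+\frac\beta n,\qquad\text{and}\qquad\sum_l n_la_l=1.$$
The fluctuations of this sum are governed by the Euclidean norm $\sigma$ of the weights. The triangle inequality gives
$$\sigma:=\Big(\sum_l n_la_l^2\Big)^{1/2}\ \le\ \tau:=(1-\beta)\sum_l\frac{\lambda_l}{\sqrt{n_l}}+\frac\beta{\sqrt n}.\tag{2}$$
The quantity $\tau$ is exactly the sample-size factor in the bounds of Dai et al. Hence the individual domains and the worst-case term need no separate treatment.

### 4.2 Theoretical Results

We prove two statements.

- Theorem 1 controls the excess risk of $\widehat w$ and implies Theorem 1 of Dai et al.
- Theorem 2 controls the target risk of $\widehat w$ and implies their Theorem 2.

**Definition 1** (Wasserstein-1 Distance). For a metric $c$ on $\mathcal S$, let $\mathrm W_c(D,D')$ be the infimum of $\int c\,\mathrm d\pi$ over all couplings $\pi$ of $D$ and $D'$.

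Let $\mathcal F=\{\ell_w:w\in\mathcal W\}$, and let $\mathcal N(r)=\mathcal N(\mathcal F,r,L^\infty)$ be its covering number (Appendix A.1). For losses in $[0,M_\ell]$, the error term of Dai et al. is
$$\epsilon(t)=M_\ell\left[(1-\beta)\,b_0\sum_l\frac{\lambda_l}{\sqrt{n_l}}+\frac{\beta\, b_1}{\sqrt n}\right]\int_0^1\sqrt{\log\mathcal N(M_\ell\varepsilon)}\,\mathrm d\varepsilon+2M_\ell\,\tau\sqrt{2t},$$
with unspecified universal constants $b_0,b_1$. We take $b_0=b_1=16$.

**Theorem 1** (Excess Generalization Bound). *Suppose that $0\le\ell_w\le M_\ell<\infty$ for all $w$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$R(\widehat w)-\min_{w\in\mathcal W}R(w)\ \le\ \sigma\int_0^{M_\ell}\sqrt{8t+16\log\mathcal N(u/4)}\,\mathrm du\ \le\ \epsilon(t).\tag{3}$$

A deterministic comparison carries this bound over to the unseen domain.

**Theorem 2** (Risk Estimation). *Suppose also that $c$ is a continuous metric on $\mathcal S$, and that $\mathbf s\mapsto\ell_w(\mathbf G(\mathbf s,\mathbf c),y)$ is $L_c$-Lipschitz with respect to $c$ for all $w,\mathbf c,y$. For every $t>0$, with probability at least $1-e^{-t}$,*
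$$R_{\mathrm t}(\widehat w)-\min_{w\in\mathcal W}R(w)\le(1-\beta)L_c\sum_{l=1}^N\lambda_l\mathrm W_c(D_{S_{\mathrm t}},D_{S_l})+\beta L_c\inf_{S_{\boldsymbol\alpha}\in\Omega}\mathrm W_c(D_{S_{\mathrm t}},D_{S_{\boldsymbol\alpha}})+\epsilon(t).$$

**The Confidence Level.** Dai et al. state both theorems with probability $1-4e^{-t}$. Their proof applies two lemmas to each training domain and two to the worst-case term, each with failure probability $e^{-t}$. A union bound over those events gives only $1-2(N+1)e^{-t}$. Working with the single sum (1) closes this gap.

**The Number of Domains.** The experiments of Dai et al. use $\lambda_l=n_l/n$, for which $\sigma=1/\sqrt n$. With domains of equal size, $\tau=((1-\beta)\sqrt N+\beta)/\sqrt n$. The middle expression in (3) therefore removes the dependence on $N$.

## 5 Conclusion

The excess risk bound for MODE follows from one greedy list, one use of Hoeffding's inequality per listed model, and an induction along the list. A coupling then gives the target risk bound. Like the original theorems, these results concern bounded losses, a fixed search space and exact optimization. They do not cover the approximate inner maximization used in practice.

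## Appendix A. Proofs

### A.1 Covering Number

**Definition 2** (Covering Number). $\mathcal N(r)$ is the least number of closed balls of radius $r$, in the supremum norm on $\mathcal X\times\mathcal Y$, whose union contains $\mathcal F$. The centers need not belong to $\mathcal F$.

We measure the distance between two models by
$$d(w,w')=\sup_{\mathbf x,y}|\ell_w(\mathbf x,y)-\ell_{w'}(\mathbf x,y)|\le M_\ell.$$

### A.2 Proof of Theorem 1

*Proof.* We may assume that $M_\ell>0$ and that $\mathcal N(r)<\infty$ for all $r>0$, since otherwise (3) is trivial. Put
$$Z(w)=(R-\widehat R)(w)-(R-\widehat R)(w^*),\qquad \varphi(u)=\sigma\sqrt{8t+16\log\mathcal N(u/4)}.$$
Since $\widehat R(\widehat w)\le\widehat R(w^*)$, the excess risk is at most $Z(\widehat w)$. We will bound $Z$ on all of $\mathcal W$.

**Two models.** Let $d(w,w')\le\rho$ with $\rho>0$. Taking suprema over $\mathbf s$ gives $|\ell^\Omega_w-\ell^\Omega_{w'}|\le\rho$. By (1), $\widehat R(w')-\widehat R(w)$ is then a sum of independent terms, and each term from domain $l$ is at most $a_l\rho$ in absolute value. This sum minus its mean is $Z(w)-Z(w')$. Hence $|Z(w)-Z(w')|\le2\rho$, so $Z$ is continuous for $d$. Hoeffding's inequality (Lemma 1) also gives
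$$\mathbb P\left(Z(w)-Z(w')>\sigma\rho\sqrt{2v}\right)\le e^{-v}\qquad(v>0).\tag{4}$$

**The list.** We build a finite or infinite list of models without looking at the data. Start with $w_1=w^*$ and $r_1=M_\ell$. For $r=M_\ell/2,\,M_\ell/4,\dots$ in turn, run the following round:

> While some model is at distance more than $r$ from every listed model, append it as the next $w_j$ and set $r_j=r$.

The models $w_1,\dots,w_j$ are pairwise more than $r_j$ apart. A ball of radius $r_j/2$ thus contains at most one of their losses, so
$$j\le\mathcal N(r_j/2).\tag{5}$$
In particular, every round ends. After round $r$, every model is within distance $r$ of the list, and this also holds at the start with $r=M_\ell$. So the list is dense. Applying the same fact to the stage just before round $r_j$, we can fix for each $j\ge2$ a parent $p(j)<j$ with
$$d(w_j,w_{p(j)})\le2r_j\le r_{p(j)}.$$

**The union bound.** For each $j\ge2$, apply (4) to $w_j$ and its parent, with $\rho=2r_j$ and $v=t+2\log j$. The failure probabilities sum to at most $e^{-t}\sum_{j\ge2}j^{-2}<e^{-t}$. So with probability at least $1-e^{-t}$, for all $j\ge2$,
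$$Z(w_j)-Z(w_{p(j)})\ \le\ \sigma r_j\sqrt{8t+16\log j}\ \le\ r_j\,\varphi(2r_j)\ \le\ \int_{r_j}^{r_{p(j)}}\varphi(u)\,\mathrm du.$$
The second inequality follows from (5). The third holds because $\varphi$ is nonnegative and nonincreasing, and $r_{p(j)}\ge2r_j$.

On this event, induction on $j$ from $Z(w_1)=0$ gives $Z(w_j)\le\int_{r_j}^{M_\ell}\varphi$ for every $j$. By density and continuity, $Z\le\int_0^{M_\ell}\varphi$ on all of $\mathcal W$. This proves the first inequality in (3).

For the second, use $\sqrt{x+y}\le\sqrt x+\sqrt y$, the substitution $u=4M_\ell\varepsilon$, and $\sigma\le\tau$:
$$\int_0^{M_\ell}\varphi(u)\,\mathrm du\le\sigma M_\ell\left(2\sqrt{2t}+16\int_0^{1/4}\sqrt{\log\mathcal N(M_\ell\varepsilon)}\,\mathrm d\varepsilon\right)\le\epsilon(t).\qquad\blacksquare$$

### A.3 Proof of Theorem 2

*Proof.* Fix $w$ and let $h(\mathbf s)=\mathbb E\,\ell_w(\mathbf G(\mathbf s,C),Y)$. This function is $L_c$-Lipschitz, and it is at most $R_{\mathcal S_\Omega}(w)$ on $\mathcal S_\Omega$. Together with the causal assumption, this gives
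$$\int h\,\mathrm dD_{S_{\mathrm t}}=R_{\mathrm t}(w),\qquad\int h\,\mathrm dD_{S_l}=R_l(w),\qquad\int h\,\mathrm dD_{S_{\boldsymbol\alpha}}\le R_{\mathcal S_\Omega}(w).$$
For any law $D$ on $\mathcal S$, integrate $h(\mathbf s)\le h(\mathbf s')+L_c\,c(\mathbf s,\mathbf s')$ against a coupling of $D_{S_{\mathrm t}}$ and $D$. The infimum over couplings yields
$$R_{\mathrm t}(w)\le\int h\,\mathrm dD+L_c\mathrm W_c(D_{S_{\mathrm t}},D).$$
Average this inequality over $D=D_{S_l}$ with weights $(1-\beta)\lambda_l$ and $D=D_{S_{\boldsymbol\alpha}}$ with weight $\beta$:
$$R_{\mathrm t}(w)\le R(w)+(1-\beta)L_c\sum_l\lambda_l\mathrm W_c(D_{S_{\mathrm t}},D_{S_l})+\beta L_c\mathrm W_c(D_{S_{\mathrm t}},D_{S_{\boldsymbol\alpha}}).$$
This holds for every $w$ and every $S_{\boldsymbol\alpha}\in\Omega$. Take the infimum over $\Omega$, set $w=\widehat w$, and apply Theorem 1. $\blacksquare$

### A.4 Necessary Lemma

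**Lemma 1** (Hoeffding, 1963). *Let $V_1,\dots,V_n$ be independent with $|V_i|\le m_i$, and let $m=(\sum_i m_i^2)^{1/2}>0$. For every $v>0$,*
$$\mathbb P\Big(\sum_i(V_i-\mathbb EV_i)>m\sqrt{2v}\Big)\le e^{-v}.$$

*Proof.* We recall the standard argument. The function $\psi_i(\theta)=\log\mathbb E\,e^{\theta(V_i-\mathbb EV_i)}$ satisfies $\psi_i(0)=\psi_i'(0)=0$. Its second derivative is the variance of $V_i$ under a tilted law, so it is at most $m_i^2$. Hence $\psi_i(\theta)\le\theta^2m_i^2/2$. For $\theta>0$, independence and Markov's inequality bound the probability by $\exp(\theta^2m^2/2-\theta m\sqrt{2v})$. Take $\theta=\sqrt{2v}/m$. $\blacksquare$

## Appendix B. Discussion

### B.1 Why the list shortens the known arguments

The published proof can already be streamlined by pooling the domains as in (1) and applying Dudley's and McDiarmid's inequalities once each. Beyond Hoeffding's estimate, that route still requires three arguments: a maximal inequality for finite families, chaining in expectation, and martingale concentration of the supremum. Appendix A.2 replaces all three with one union bound and one induction.

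Chaining in probability avoids the martingale step, but the deviation term $2M_\ell\tau\sqrt{2t}$ has no adjustable constant. Tail bounds with an unspecified constant therefore do not imply Theorem 1. Panchenko's explicit bound has coefficient $2^{7/2}$ where $2^{3/2}$ is required, although it provides a localization that ours does not.

The usual direct proofs also need more bookkeeping. They project every model onto every net, expand it in a series of increments, and count the possible increments at each scale. They then distribute the failure probability among the scales, absorb the resulting extra terms, and compare a series with an integral. In the list, each model has one increment, and its position $j$ handles both the counting and the failure probability. Each increment is bounded directly by a piece of the final integral, so no extra term remains.

### B.2 Why the target domain must follow the causal graph

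Take $N=1$ and $\mathcal S=\mathcal C=\mathcal Y=\{1,2\}$, with the discrete metric on $\mathcal S$. Let $S_1$ and $C$ be independent and uniform, and put $Y=C$, $\mathbf G(\mathbf s,\mathbf c)=(\mathbf s,\mathbf c)$ and $\Omega=\{S_1\}$. Let the class consist of one model with loss $\mathbf 1\{\mathbf s=y\}$, so that $M_\ell=L_c=1$.

If $S_{\mathrm t}=C$ were allowed, both Wasserstein terms would vanish, while $R_{\mathrm t}=1$ and $R=(1+\beta)/2$. The conclusion of Theorem 2 would read $(1-\beta)/2\le2\sqrt{2t/n}$, which fails for $\beta<1$ and large $n$. The independence assumption on the target domain in Section 3 therefore cannot be dropped from the original statement.
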